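# The Exact Price of a Budget in Submodular Profit Maximization with Demand Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a monotone submodular influence function $\Gamma$, node costs $c$ and a budget $B$, the budgeted profit maximization (BPM) problem asks for a set $S$ with $c(S)\le B$ that maximizes $\Gamma(S)-c(S)$. Known guarantees mix two difficulties, since profit is hard to approximate even without a budget. We isolate the difficulty caused by the budget. We assume an exact solver for the *unconstrained* problem under arbitrary node prices, also called a demand oracle. With polynomially many calls, our algorithm finds a profit $P$ such that every feasible set of cost $b$ has profit at most $P+Pb/(\sqrt P+\sqrt b)^2$ if $P<b$, and at most $P+(P+b)/8$ otherwise. In particular, it earns half of the true optimal profit, and at least $\frac89\Gamma(S^*)-c(S^*)$ for an optimal set $S^*$. For black-box monotone submodular functions this curve is optimal at every point: any constant improvement needs exponentially many queries.

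The lower bound follows from a general theorem that converts integrality gaps into demand-query lower bounds. It answers the main open question of Badanidiyuru, Dobzinski and Oren (2012): under a cardinality constraint, the optimal demand-query ratio is $8/9$ for monotone and $1/2$ for non-negative submodular functions. For monotone submodular functions, it also shows that the natural linear program gives the optimal ratio for any fixed number of budgets, and for welfare maximization with any fixed number of agents.

## 1 Introduction

Given a social network and a cost for each influencer, the *profit maximization (PM)* problem seeks a seed set $S$ that maximizes the expected influence $\Gamma(S)$ minus the cost $c(S)$. A recent work [1] adds the constraint $c(S)\le B$ and calls the result *budgeted profit maximization (BPM)*. Its algorithm GEAR uses a value oracle for $\Gamma$ and earns at least $\frac12\left((1-\frac1e)\Gamma(S^*)-c(S^*)\right)$, where $S^*$ is an optimal solution.

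This bound says nothing when $\Gamma(S^*)\le1.58\,c(S^*)$. Some weakness of this kind is unavoidable, because unconstrained PM already contains the maximum independent set problem. Such guarantees therefore do not tell us how much harder the budget makes the problem.

We separate the two difficulties by granting the algorithm an exact PM solver, which it may call with any node prices. This is the *demand oracle* of algorithmic game theory. It is a strong tool: it can force or forbid nodes, and one call optimizes over all subsets. Badanidiyuru, Dobzinski and Oren [2] used it to maximize $\Gamma(S)$ under a cardinality constraint within a factor $8/9$. Their first open question asks for the best possible ratio, for monotone and for non-monotone submodular functions. For submodular functions, their lower bound excludes only a fully polynomial approximation scheme.

We determine the optimal guarantee for BPM in this model, and answer their question along the way. The main idea is that *prices cannot distinguish one market from many independent copies of it*. Given many copies, a company can run a cheap campaign in some and an expensive one in others, meeting its budget on average. In a single market it cannot. If the division into copies is random and hidden, every price vector treats the copies almost identically, and the solver's answers can be made to reveal nothing.

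Our main contributions are as follows.

- We present LAMP, an algorithm for BPM that makes polynomially many calls to an exact PM solver. Its guaranteed share of the optimal profit rises from $1/2$ for thin margins to $8/9$ for large ones (Theorem 3.1).
- We prove that, for black-box monotone submodular functions, improving any point of this curve needs $2^{\Omega(n)}$ queries, even with equal costs (Theorem 3.3).
- We prove a general theorem that turns integrality gaps into lower bounds against demand queries (Theorem 4.1).
- We derive the optimal demand-query ratios for cardinality and matroid constraints. We also characterize them for a fixed number of budgets or advertisers (Theorems 4.3–4.5).

The lower bounds concern algorithms that access $\Gamma$ only through oracles. For independent cascade networks, our BPM lower bound needs the oracles to have an arbitrarily small constant error (Corollary 3.4).

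## 2 Preliminary

### 2.1 Problem Definition

Let $V$ be a set of $n$ candidate seeds with positive costs $c_v$. Unless stated otherwise, $\Gamma:2^V\to\mathbb R$ is monotone and submodular, with $\Gamma(\emptyset)=0$. This covers the independent cascade (IC) and linear threshold models [12]. The profit of $S$ is $\mathcal P(S)=\Gamma(S)-c(S)$.

**Definition 2.1 (BPM [1]).** Given $B>0$, find a set $S^*$ that maximizes $\mathcal P(S)$ subject to $c(S)\le B$.

To see why the unconstrained problem is hard, take a graph without isolated vertices. Let each vertex cost its degree and activate one user for each incident edge, shared with the other endpoint. Then $\mathcal P(S)$ is $|S|$ minus the number of edges inside $S$. Its maximum is the independence number.

**Oracles.** A *value query* returns $\Gamma(S)$. A *demand query* at prices $p\in\mathbb R^V$ returns a set $\mathrm{PM}_\Gamma(p)$ that maximizes $\Gamma(S)-p(S)$. Our algorithms allow arbitrary tie-breaking. As in [2], our lower bounds assume that ties are broken by a fixed order on sets that does not depend on $\Gamma$.

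**Numbers.** All data are rational. For running times, we scale values and costs to integers and assume a known bound $W\ge\max\{\Gamma(V),c(V)\}$. Polynomial means polynomial in $n$ and the bit length of the numbers. Our hard instances have $W=n^{O(1)}$.

**Optimal ratio.** A problem has *optimal ratio* $\alpha$ if, for each fixed $\epsilon>0$, polynomially many queries achieve expected ratio $\alpha-\epsilon$, while $\alpha+\epsilon$ requires $2^{\Omega(n)}$ queries for infinitely many $n$.

### 2.2 Existing Solutions

- **Distorted Greedy [9] and ROI Greedy [11].** These use value queries. The first earns $(1-\frac1e)\Gamma(S^*)-c(S^*)$ under a cardinality constraint. The second earns $\mathcal P(S^*)-c(S^*)\ln\frac{\Gamma(S^*)}{c(S^*)}$ without constraints.
- **GEAR [1].** It selects nodes by their ratio of marginal influence to cost, and compares the outcome with the best single node. Its analysis uses only monotonicity and submodularity.
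- **Lagrangian rounding [2].** Demand queries locate two sets, one on each side of the budget. The algorithm either trims the larger set or uses it to extend the smaller one. For the objective $\Gamma$, the ratio is $8/9$ under a cardinality constraint and $8/9-\epsilon$ under a budget. The same work obtains $1/2$ for non-negative, non-monotone submodular functions under a cardinality constraint. It also gives integrality gaps matching both constants.

### 2.3 Two Relaxations

A *template* consists of a rational submodular function $h$ on subsets of $[r]$ with $h(\emptyset)=0$, a rational vector $a\in\mathbb R^r$, and a non-empty rational polytope $\mathcal K\subseteq[0,1]^r$.

The multilinear extension $H(x)$ is the expectation of $h$ when each $i$ is included independently with probability $x_i$. Its second partial derivatives are non-positive. If $h$ is monotone, its first partial derivatives are non-negative. Define
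$$\mathrm{ML}=\max_{x\in\mathcal K}\big(H(x)-a\cdot x\big),\qquad 
\mathrm{LP}=\max\big\{\mathbb E[h(A)-a(A)]:\ \mathbb E[\mathbf 1_A]\in\mathcal K\big\},$$
where the second maximum is over all distributions of a set $A\subseteq[r]$.

We use one standard fact. Here $A(q)$ keeps each element of $A$ independently with probability $q$.

**Lemma 2.2 ([6]).** *If $f$ is submodular, then $\mathbb E f(A(q))\ge qf(A)+(1-q)f(\emptyset)$.*

## 3 Solutions for BPM

### 3.1 LAMP Algorithm

LAMP (LAgrangian search with Marginal-ratio Packing) combines the two-set rounding of [2] with partial enumeration [16]. Since spending reduces profit, it examines every intermediate set instead of always filling the budget.

For a set function $f$, let $\mathrm{Chain}(A,A')$ be the following sequence of sets. Start with $A$, and add the nodes of $A'\setminus A$ one at a time, always taking the largest ratio of marginal $f$-value to cost.

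```
Algorithm 1: LAMP
1  Candidates ← all sets Z with |Z| ≤ 9 and c(Z) ≤ B
2  for each set Z with |Z| = 9 and c(Z) ≤ B do
3      U ← { v ∉ Z : P(Z ∪ {v}) − P(Z) ≤ P(Z)/9 }
4      define f(S) = Γ(S ∪ Z) − Γ(Z) for S ⊆ U
5      add Z ∪ SearchAndPack(f, U, B − c(Z)) to Candidates
6  return the most profitable candidate

Procedure SearchAndPack(f, U, B')
1  S2 ← PM_f(c);  if c(S2) ≤ B' then return S2
2  S1 ← ∅;  μ1 ← W + 1;  μ2 ← 1
3  while μ1 − μ2 ≥ 1/W² do
4      μ ← (μ1 + μ2)/2;  S ← PM_f(μ·c)
5      if c(S) ≤ B' then (S1, μ1) ← (S, μ) else (S2, μ2) ← (S, μ)
6  return a set of cost ≤ B' in Chain(∅, S2) or Chain(S1, S2)
       that maximizes f − c
```

One query to $\mathrm{PM}_\Gamma$ implements $\mathrm{PM}_f$. Give $Z$ price zero, give the nodes outside $U\cup Z$ price $W+1$, and remove $Z$ from the answer.

For $P,b\ge0$, define the *loss*
$$\ell(P,b)=\begin{cases}\dfrac{Pb}{(\sqrt P+\sqrt b)^2}&\text{if }P<b,\\[2mm] \dfrac{P+b}{8}&\text{if }P\ge b.\end{cases}$$

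**Theorem 3.1.** *LAMP makes $O(n^9\log(2W))$ demand queries and $O(n^{11})$ value queries. It returns a feasible set whose profit $P\ge0$ satisfies*
$$\mathcal P(T)\le P+\ell(P,c(T))\qquad\text{for every }T\text{ with }c(T)\le B.\tag{1}$$

Since $\ell(P,b)\le P$ and $\ell(P,b)\le(P+b)/8$, we obtain the following.

**Corollary 3.2.** *LAMP earns at least $\max\left\{\frac12\mathcal P(S^*),\ \frac89\Gamma(S^*)-c(S^*)\right\}$.*

### 3.2 Optimality of LAMP

LAMP only fixes nodes and rescales the given costs. The next theorem shows that arbitrary adaptive prices do no better.

**Theorem 3.3.** *Fix $Q>0$ and $\epsilon>0$. There is $\beta>0$ such that the following holds for infinitely many $n$. For every randomized algorithm making at most $2^{\beta n}$ value and demand queries, there is a monotone submodular BPM instance with $n$ nodes of equal cost such that:*

1. *$\mathcal P(S^*)/B$ is within $\epsilon$ of $Q+\ell(Q,1)$;*
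2. *the algorithm finds a feasible set of profit above $(Q+\epsilon)B$ with probability at most $2^{-\beta n}$.*

Letting $Q\to0$ shows that the constant $1/2$ in Corollary 3.2 is optimal. Taking $Q=1$ shows the same for $8/9$.

Influence is usually estimated by sampling, so inexact oracles are also natural. In that setting the hard functions can be actual influence functions.

**Corollary 3.4.** *Theorem 3.3 holds for IC networks of polynomial size with $n$ candidate seeds, provided that the network is accessible only through the oracles and their answers may have adversarial additive error $\epsilon B$. For a demand query, the error is measured in $\Gamma(S)-p(S)$.*

### 3.3 Theoretical Analysis

The function $\ell$ is continuous, homogeneous of degree one, and non-decreasing in $b$. For $0<P<b$, its derivative in $P$ is $(1+\sqrt{P/b})^{-3}\ge\frac18$. Hence
$$\ell(P+8\tau,b)\ge\ell(P,b)+\tau\qquad(\tau\ge0).\tag{2}$$

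**Lemma 3.5.** *Let $\tau\ge0$, and suppose $f(\{v\})-c_v\le\tau$ for all $v\in U$. Let $P'$ be the value of $f-c$ on the output of SearchAndPack, and put $Q=P'+\tau$. Then $P'\ge0$, and every $T\subseteq U$ with $c(T)\le B'$ satisfies*
$$f(T)-c(T)\le Q+\ell(Q,c(T)).$$

*Proof.* If the procedure returns in Line 1, its output is an unconstrained optimum and the claim is immediate. Otherwise $P'\ge0$, since $\emptyset$ is examined in Line 6.

**The search.** Each $S_i$ maximizes $f-\mu_ic$, and $c(S_1)\le B'<c(S_2)$. The function $\mu\mapsto\max_S(f(S)-\mu c(S))$ is convex and piecewise linear. Its breakpoints are fractions with denominator at most $W$, so they are at least $1/W^2$ apart.

The final interval $[\mu_2,\mu_1]$ contains a breakpoint, because $c(S_1)\ne c(S_2)$. It therefore contains exactly one, say $\mu\ge1$, and both $S_1$ and $S_2$ maximize $f-\mu c$.

Write $b_i=c(S_i)$, $f_i=f(S_i)$ and $b=c(T)$. Then $\mu=(f_2-f_1)/(b_2-b_1)$, and
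$$f(T)-b\le f_1+\mu(b-b_1)-b.\tag{3}$$

**Case 1: $b\le b_1$.** Since $\mu\ge1$, the right side of (3) is at most $f_1-b_1\le P'$.

**Case 2: $b>b_1$.** Along a chain, the marginal ratios are non-increasing. The piecewise linear interpolation of value against cost is thus concave, and lies above its chord. Passing from the interpolated point at cost $b$ to the preceding set loses at most $\tau$ in profit, and that set is feasible.

Apply this to both chains, using $f(S_1\cup S_2)\ge f_2\ge f_1$ and $c(S_2\setminus S_1)\le b_2$. Together with the candidate $S_1$, this gives
$$f_1-b_1\le Q,\qquad \frac b{b_2}f_2-b\le Q,\qquad f_1+\frac{b-b_1}{b_2}(f_2-f_1)-b\le Q.\tag{4}$$

By homogeneity, assume $b=1$. Write
$$w=1+Q,\qquad b_2=1+u,\qquad f_1=b_1w+y,\qquad f_2=b_2w-z.$$
The inequalities (4) become
$$y\le(1-b_1)Q,\qquad z\ge0,\qquad (u+b_1)y-(1-b_1)z\le wb_1(1-b_1).\tag{5}$$
The right side of (3) equals $Q+E$, where
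$$E=\frac{uy-(1-b_1)z}{u+1-b_1}.\tag{6}$$

Let $t=\min\{Q,\ wb_1/(u+b_1)\}$. Multiply the first inequality of (5) by $u$ and the third by $u/(u+b_1)$. As $z\ge0$, the numerator of (6) is at most $u(1-b_1)t$. If $t=0$, we are done.

Otherwise $0<t<w$ and $b_1>0$. Put $s=\sqrt{t/(w-t)}$. The bound $t\le wb_1/(u+b_1)$ says that $1/u\ge s^2/b_1$. By Cauchy–Schwarz,
$$E\le\frac{t}{\frac1u+\frac1{1-b_1}}\le\frac{t}{\frac{s^2}{b_1}+\frac1{1-b_1}}\le\frac t{(1+s)^2}=\left(\frac1{\sqrt t}+\frac1{\sqrt{w-t}}\right)^{-2}.$$
The last expression increases on $(0,w/2]$ and has maximum $w/8$ at $t=w/2$. If $Q\ge1$, this gives $E\le w/8=\ell(Q,1)$. If $Q<1$, then $t\le Q<w/2$, so $E\le Q/(1+\sqrt Q)^2=\ell(Q,1)$. ∎

**Proof of Theorem 3.1.** Each call to SearchAndPack makes $O(\log(2W))$ demand queries and $O(n^2)$ value queries, which gives the stated counts. The empty set is a candidate, so $P\ge0$.

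Since $\ell$ is non-decreasing in $b$, we may replace $T$ by its most profitable subset. By submodularity, each $v\in T$ then has non-negative marginal profit with respect to every subset of $T\setminus\{v\}$. If $|T|\le9$, then $T$ is a candidate and (1) holds.

Otherwise, order $T$ greedily by marginal profit. Let $Z$ be its first nine nodes, and let $\tau=\mathcal P(Z)/9\ge0$. For $v\in T\setminus Z$, the marginal profit with respect to $Z$ is at most each of the first nine gains. Hence $T\setminus Z\subseteq U$.

Apply Lemma 3.5 to $T\setminus Z$. We have $P\ge9\tau+P'=Q+8\tau$, so (2) yields
$$\mathcal P(T)\le9\tau+Q+\ell(Q,c(T))\le Q+8\tau+\ell(Q+8\tau,c(T))\le P+\ell(P,c(T)).\qquad∎$$

**Proof of Theorem 3.3.** By Theorem 4.1 below, it suffices to give a monotone template with equal costs $a_i$ and the constraint $a\cdot x\le1$, such that $\mathrm{ML}=Q$ and $\mathrm{LP}=Q+\ell(Q,1)$. By continuity we may assume that $\sqrt Q$ is rational.

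We choose the parameters that make Lemma 3.5 tight:
$$w=1+Q,\quad s=\min\{1,\sqrt Q\},\quad t=\frac{ws^2}{1+s^2},\quad b_1=\frac s{1+s},\quad u=\frac1{s(1+s)},$$
$$b_2=1+u,\qquad f_1=b_1w+(1-b_1)t,\qquad f_2=b_2w.$$
Note that $t=wb_1/(u+b_1)\le Q$ and $f_1\le f_2$.

Partition $[r]$ into sets $X_1,X_2$ with $|X_1|:|X_2|=b_1:b_2$, and give every element cost $b_1/|X_1|$. Let $\xi_1,\xi_2$ be the averages of $x$ over $X_1,X_2$, and put
$$H(x)=f_1\xi_1+f_2\xi_2-f_1\xi_1\xi_2.\tag{7}$$
This is the multilinear extension of a monotone submodular function. The cost of $x$ is $b_1\xi_1+b_2\xi_2$.

The profit is linear in each $\xi_i$ and convex along the budget line. Its maximum is therefore attained at one of
$$(0,0),\quad(1,0),\quad(0,1/b_2),\quad(1,(1-b_1)/b_2).$$
The profits at these points are $0$, $b_1Q+(1-b_1)t$, $Q$ and $Q$. Thus $\mathrm{ML}=Q$.

Now mix the sets $X_1$ and $X_2$ so that the expected cost is one. By (6), with $y=(1-b_1)t$ and $z=0$, the expected profit is
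$$Q+\frac t{(1+s)^2}=Q+\ell(Q,1).$$
To see that this mixture is optimal, let $\mu=(f_2-f_1)/(b_2-b_1)$. We have $\mu\ge1$ because $f_2-b_2\ge Q\ge f_1-b_1$. Since $f_1/b_1\ge f_2/b_2$, checking the four corners of (7) shows that $X_1$ and $X_2$ both maximize $h-\mu a$. Hence (3) with $b=1$ bounds every feasible mixture. ∎

**Proof of Corollary 3.4.** Use the construction of Section 4.1 for template (7), with accuracy $\epsilon'$ much smaller than $\epsilon$. Write
$$H=f_1\big(1-(1-\xi_1)(1-\xi_2)\big)+(f_2-f_1)\xi_2.$$
For each pair of equally colored nodes, one with type in $X_1$ and one with type in $X_2$, create a group of users that either node activates with probability one. Also give each node with type in $X_2$ a private group.

With suitable group sizes, the influence is $|S|+\frac Bm\sum_jH(x^j(S))$ for a polynomially bounded integer $B\ge n/\epsilon'$. Scale the costs by $B$. By Lemma 4.2(b), this influence is within $2\epsilon'B$ of $Bg_\chi$ on every set. Exact oracles for $Bg_\chi$ are therefore oracles for the network with error at most $4\epsilon'B$. All profits change by at most $2\epsilon'B$, and the claim follows. ∎

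## 4 New Lower-Bound Technique

### 4.1 From Integrality Gaps to Query Bounds

A *refinement* of a template has ground set $V=V_1\cup\dots\cup V_r$, where the disjoint *types* $V_i$ have equal size. Put $\bar x_i(S)=|S\cap V_i|/|V_i|$. A set is feasible if $\bar x(S)\in\mathcal K$, and its objective is $\Gamma(S)-a\cdot\bar x(S)$. The algorithm knows everything except $\Gamma$.

**Theorem 4.1.** *Fix a template and $\epsilon>0$. There is $\beta>0$ such that the following holds for infinitely many $n$. For every randomized algorithm making at most $2^{\beta n}$ value and demand queries, there is a submodular $\Gamma$ on the $n$-node refinement such that:*

1. *the optimum is within $\epsilon$ of $\mathrm{LP}$;*
2. *the algorithm finds a feasible set of objective above $\mathrm{ML}+\epsilon$ with probability at most $2^{-\beta n}$.*

*Moreover, $\Gamma(\emptyset)=0$, and $\Gamma$ is monotone or non-negative whenever $h$ is.*

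Let each type have $mN$ nodes. A *coloring* $\chi$ splits every $V_i$ into cells $V_i^1,\dots,V_i^m$ of size $N$. Each color is one copy of the market. Put $x_i^j(S)=|S\cap V_i^j|/N$, so that $\bar x=\frac1m\sum_jx^j$. The next lemma is the core of the proof.

**Lemma 4.2.** *Fix $h$, $m$ and $\epsilon>0$. There is $\beta_0>0$ such that, for all large $N$, there are a function $g$ and functions $g_\chi$, one for each coloring, with these properties.*

*(a) They are submodular and vanish on $\emptyset$. They are monotone or non-negative whenever $h$ is.*

*(b) For every $S$, we have $|g(S)-H(\bar x(S))|\le\epsilon$ and $\left|g_\chi(S)-\frac1m\sum_jH(x^j(S))\right|\le\epsilon$.*

*(c) For a uniformly random $\chi$, any fixed value or demand query has the same answer on $g$ and $g_\chi$ with probability at least $1-e^{-\beta_0N}$.*

### 4.2 Applications

In this subsection the objective has no cost term.

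**Theorem 4.3.** *With value and demand queries, the optimal ratio is:*

1. *$8/9$ for monotone submodular functions under a cardinality constraint or one budget;*
2. *$1/2$ for non-negative submodular functions under a cardinality constraint;*
3. *$1-1/e$ for monotone submodular functions under a matroid constraint, even a partition matroid.*

Thus demand queries give no worst-case advantage over value queries under a matroid constraint.

Next, let $\alpha_d$ be the infimum of $\mathrm{ML}/\mathrm{LP}$ over monotone templates with $a=0$ and $\mathrm{LP}>0$, whose polytope is given by $d$ budgets with non-negative costs. Put $\rho_d=1-(1-1/d)^d$.

**Theorem 4.4.** *For each fixed $d$, the optimal ratio for monotone submodular maximization under $d$ budgets is $\alpha_d$. Furthermore, $\rho_{d+1}\le\alpha_d\le\rho_d$, so*
$$\alpha_d=1-\frac1e+\frac1{2ed}+O(d^{-2}).$$

Finally, suppose that $k$ advertisers have monotone submodular functions, each with its own oracles. The *welfare problem* asks for disjoint sets of maximum total value. Its *configuration LP* gives each advertiser a distribution over sets, using each node with total probability at most one. Let $\omega_k$ be the infimum, over all instances, of the optimal welfare divided by this LP value.

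**Theorem 4.5.** *For each fixed $k$, the optimal ratio for the welfare problem is $\omega_k$.*

Feige and Vondrák [7] give a two-agent instance with ratio $5/6$. Hence exceeding $5/6$ by a constant needs exponentially many demand queries. The best previous bound that we know of is $17/18$, which holds in the stronger communication model [5].

### 4.3 Theoretical Analysis

**Proof of Lemma 4.2.** We interpolate between one market and $m$ separate markets, adapting the smoothing in Vondrák's symmetry-gap method [17]. To handle demand queries, we charge a small fee for treating the markets differently, and show that fixed prices are very unlikely to pay for it. All constants below are chosen independently of $N$.

**Step 1: the functions.** Write $|x|=\sum_ix_i$. Choose a rational $\gamma\in(0,1)$ with $2r^2\gamma\le\epsilon/3$, and set
$$F(x)=H(x)+\gamma|x|(3r-|x|).$$
On $[0,1]^r$ we have $\gamma|x|\le F-H\le\epsilon/3$. Every second partial derivative of $F$ is at most $-2\gamma$. If $h$ is monotone, every first partial derivative is at least $\gamma$.

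For $\mathbf x=(x^1,\dots,x^m)\in([0,1]^r)^m$ with mean $\bar x$, define
$$M=F(\bar x),\qquad \bar F=\frac1m\sum_jF(x^j),\qquad J=\bar F-M,\qquad D=\frac1m\sum_j\|x^j-\bar x\|_2^2.$$
The polynomial $J$ and its gradient vanish when all $x^j$ coincide. By Taylor's theorem, there is a constant $C$ such that, for all coordinates $e,e'$ of $\mathbf x$,
$$|J|\le CD,\qquad|\partial_eJ|\le C\sqrt D,\qquad|\partial_eD|\le C\sqrt D,\qquad|\partial_e\partial_{e'}D|\le C.\tag{8}$$
Also $D\le r$. Choose a rational $\zeta\in(0,1)$ with $Cr\zeta\le\epsilon/3$.

Let $\sigma$ equal $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, with $\sigma(1+y)=10y^3-15y^4+6y^5$ in between. It is non-decreasing and twice continuously differentiable. For a large integer $K$, put
$$\phi(t)=\frac{1-\zeta}K\sum_{l=1}^K\sigma(2^lt/\zeta),\qquad\delta=\zeta2^{-K},\qquad\eta=\gamma\delta.$$
Then $\phi$ rises from $0$ on $[0,\delta]$ to $1-\zeta$ on $[\zeta,\infty)$. At each $t$, at most one summand has a non-zero first or second derivative. Therefore
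$$|t\phi'(t)|+|t^2\phi''(t)|=O(1/K).\tag{9}$$
Define
$$G=(1-\phi(D))\,M+\phi(D)\,(\bar F-\eta),\tag{10}$$
and let $g(S)=F(\bar x(S))$ and $g_\chi(S)=G(\mathbf x(S))$. The constant $\eta$ is the fee.

The functions $F$ and $G$ are piecewise polynomial with fixed rational coefficients. Thus all values of $g$ and $g_\chi$ have a common denominator $N^{O(1)}$.

**Step 2: properties (a) and (b).** The claims about $g$ follow from those about $F$. Differentiating (10) gives
$$\partial_eG=(1-\phi)\partial_eM+\phi\,\partial_e\bar F+\phi'\,\partial_eD\,(J-\eta),$$
$$\begin{aligned}\partial_e\partial_{e'}G={}&(1-\phi)\partial_e\partial_{e'}M+\phi\,\partial_e\partial_{e'}\bar F+\phi'\,(\partial_eD\,\partial_{e'}J+\partial_{e'}D\,\partial_eJ)\\&+(\phi''\,\partial_eD\,\partial_{e'}D+\phi'\,\partial_e\partial_{e'}D)(J-\eta).\end{aligned}$$
Where $\phi'$ or $\phi''$ is non-zero, we have $D\ge\delta\ge\eta$, so $|J-\eta|\le(C+1)D$. By (8) and (9), every term containing $\phi'$ or $\phi''$ is $O(1/K)$, with a constant independent of $K$.

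Since $1-\phi\ge\zeta$, the other terms of $\partial_e\partial_{e'}G$ sum to at most $-2\gamma\zeta/m^2$. If $h$ is monotone, the other terms of $\partial_eG$ sum to at least $\gamma\zeta/m$. Fix $K$ large enough that the errors are smaller than these margins. All second partial derivatives of $G$ are then negative, including those with $e=e'$. Hence $g_\chi$ is submodular, and it is monotone if $h$ is.

Clearly $G(0)=0$. If $h\ge0$ and $\phi(D)>0$, then
$$\bar F\ge\frac\gamma m\sum_j|x^j|\ge\gamma D>\eta.$$
So $G\ge0$ whenever $h\ge0$. This proves (a).

Next, $G-\bar F=-(1-\phi)J-\phi\eta$. Either $D\le\zeta$ or $1-\phi=\zeta$, and in both cases $(1-\phi)|J|\le Cr\zeta\le\epsilon/3$. Since $\eta\le\epsilon/3$ and $|F-H|\le\epsilon/3$, property (b) follows.

**Step 3: value queries.** Fix $S$. Each $x_i^j(S)$ is the mean of $N$ bits sampled without replacement, and has expectation $\bar x_i(S)$. Hoeffding's inequality [10] gives
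$$\Pr[D(\mathbf x(S))>\delta]\le2rm\,e^{-2N\delta/r}.$$
When $D\le\delta$, we have $g_\chi(S)=g(S)$.

**Step 4: separate markets gain little at fixed prices.** Fix $p\in\mathbb R^V$, and let $\pi=\max_S(g(S)-p(S))$. We claim that, with probability $1-e^{-\Omega(N)}$ uniformly in $p$,
$$\bar F(\mathbf x(S))-p(S)\le\pi+\eta/2\qquad\text{for all }S\subseteq V.\tag{11}$$

We first reduce to bounded prices. Let $L>0$ bound all $|\partial_iF|$, so that one node changes $g$ by at most $L/(mN)$. Clip each price to $[-L/(mN),L/(mN)]$, obtaining $\tilde p$. Put $\Delta=\sum_v(\tilde p_v-p_v)^+$. Every set satisfies
$$-p(S)\le-\tilde p(S)+\Delta.$$
A maximizer of $g-\tilde p$ remains one after we add all nodes whose price was raised and remove all nodes whose price was lowered. For this set, the inequality is an equality. Hence $\pi=\max(g-\tilde p)+\Delta$, and (11) for $\tilde p$ implies (11) for $p$. We may thus assume that $q_v=mNp_v$ lies in $[-L,L]$.

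Let $\nu=\eta/(2r)$. Consider the inequalities
$$\sum_{v\in V_i^j}(\theta-q_v)^+\le\frac1m\sum_{v\in V_i}(\theta-q_v)^++\nu N,\tag{12}$$
for all $i,j$ and all $\theta\in\{q_v:v\in V_i\}$. By Hoeffding's inequality, they all hold except with probability $rm^2N\exp(-\nu^2N/(2L^2))$. Assume that they hold.

Take any $S$, and let $n_{ij}=|S\cap V_i^j|$. For each color $j$, form a set $S^j$ from the $mn_{ij}$ cheapest nodes of each type $V_i$. Then $\bar x(S^j)=x^j(S)$, so
$$\bar F(\mathbf x(S))=\frac1m\sum_jg(S^j).\tag{13}$$
If $n_{ij}>0$, let $\theta$ be the largest $q$-value in $S^j\cap V_i$. By (12),
$$\begin{aligned}q(S\cap V_i^j)&\ge n_{ij}\theta-\sum_{v\in V_i^j}(\theta-q_v)^+\\&\ge\frac1m\Big(mn_{ij}\theta-\sum_{v\in V_i}(\theta-q_v)^+\Big)-\nu N=\frac1m\,q(S^j\cap V_i)-\nu N.\end{aligned}$$
The resulting bound is trivial when $n_{ij}=0$. Summing over $i,j$ and dividing by $mN$ gives
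$$p(S)\ge\frac1m\sum_jp(S^j)-\eta/2.$$
Together with (13) and $g(S^j)-p(S^j)\le\pi$, this proves (11).

**Step 5: demand queries.** The set $A=\mathrm{PM}_g(p)$ does not depend on $\chi$. Thus, with probability $1-e^{-\Omega(N)}$, both (11) and $g_\chi(A)=g(A)$ hold. In that event, (10) gives
$$g_\chi(S)-p(S)\le(1-\phi)\pi+\phi\,(\pi-\eta/2)\le\pi$$
for every $S$, and $A$ attains $\pi$. Any set that attains $\pi$ must have $\phi=0$, so it also maximizes $g-p$. Since $A$ is the first maximizer of $g-p$ in the tie-breaking order, $\mathrm{PM}_{g_\chi}(p)=A$. This proves (c). ∎

**Proof of Theorem 4.1.** The linear program has a rational optimal solution. Write it as the uniform distribution on sets $A_1,\dots,A_m$, allowing repetitions, and apply Lemma 4.2 with $n=rmN$.

For every coloring, the set $\bigcup_j\bigcup_{i\in A_j}V_i^j$ is feasible and has $x^j=\mathbf 1_{A_j}$. Its objective under $g_\chi$ is at least $\mathrm{LP}-\epsilon$. Conversely, $\frac1m\sum_jH(x^j)$ is the expectation of $h$ under a distribution with marginals $\bar x$. So no feasible set exceeds $\mathrm{LP}+\epsilon$.

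Fix the algorithm's random bits and run it on $g$, treating its output as one more value query. These queries do not depend on $\chi$. By (c), the run on $g_\chi$ is identical except with probability $(2^{\beta n}+1)e^{-\beta_0N}$. This is at most $2^{-\beta n}$ for small $\beta$ and large $N$.

In an identical run, a feasible output has objective at most $\mathrm{ML}+\epsilon$, by (b). Averaging over the random bits gives a fixed $\chi$ for which $\Gamma=g_\chi$ has the required properties. ∎

**Proof of Theorem 4.3.** The algorithms are those of [2] for parts 1 and 2, and of [4] for part 3. For the lower bounds, apply Theorem 4.1 to the following templates with $a=0$.

1. Take (7) with $Q=1$ and the same polytope. Then $b_1=\frac12$, $b_2=\frac32$, $f_1=\frac32$ and $f_2=3$. The same four points give $\mathrm{ML}=2$. The even mixture of $X_1$ and $X_2$ gives $\mathrm{LP}\ge\frac94$.
2. For a large integer $t$, take $|X_1|=1$, $|X_2|=t^2$, the constraint $|x|\le t+1$, and $H=\xi_1(1-\xi_2)+t\xi_2(1-\xi_1)$. The underlying function is non-negative and submodular. Feasibility implies $t\xi_2\le1+1/t$, so $\mathrm{ML}\le1+1/t$. Choosing $X_2$ with probability $1/t$ and $X_1$ otherwise gives $\mathrm{LP}\ge2-1/t$.
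3. Take $h(A)=\min\{|A|,1\}$ on $[d]$ and $\mathcal K=[0,1/d]^d$. Then $\mathrm{ML}=\rho_d$ and $\mathrm{LP}=1$. The refinement is a partition matroid, and $\rho_d\to1-1/e$. ∎

**Proof of Theorem 4.4.** The lower bound on queries is Theorem 4.1. The last template above shows that $\alpha_d\le\rho_d$.

**The bound $\alpha_d\ge\rho_{d+1}$.** A basic optimal LP solution uses at most $d+1$ sets $A_j$, with probabilities $\lambda_j$ and marginals $x$. The union of independent samples $A_j(\lambda_j)$ has a product distribution with marginals at most $x$. Monotonicity and repeated use of Lemma 2.2 give
$$H(x)\ge\mathbb E\max_jI_jh(A_j),$$
where the $I_j$ are independent bits with means $\lambda_j$.

For $t\ge0$, let $s\le1$ be the total probability of the sets with $h(A_j)>t$. The maximum exceeds $t$ with probability at least $1-(1-\frac s{d+1})^{d+1}\ge\rho_{d+1}s$. Integrating over $t$ gives $\mathrm{ML}\ge\rho_{d+1}\mathrm{LP}$.

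**The algorithm.** We treat expensive nodes as in [13]. Let $\mathrm{OPT}=\Gamma(S^*)$, fix a small $\theta>0$, and enumerate all feasible sets $Z$ of size at most $z=\lceil d/\theta^4\rceil$. We return the best outcome over all $Z$. If $|S^*|\le z$, we are done. Otherwise, consider the set $Z$ of the first $z$ nodes in a greedy ordering of $S^*$.

Work with $f(S)=\Gamma(S\cup Z)-\Gamma(Z)$ and the remaining budgets. Discard each node that uses more than a $\theta^3$ fraction of some remaining budget. This removes at most $d/\theta^3$ nodes of $S^*\setminus Z$, each of $f$-value at most $\mathrm{OPT}/z$. The loss is at most $\theta\,\mathrm{OPT}$.

Solve the remaining LP with polynomially many demand queries [2, Proposition 5.3], and take a solution supported on at most $d+1$ sets. Glue nodes that belong to exactly the same support sets into one element, adding their costs. This gives a template with at most $2^{d+1}$ elements and the same LP value.

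Search a grid of mesh $\theta/n$ for the best feasible point $x$ of this template. Each remaining node has $f$-value at most $\mathrm{OPT}$, so rounding down to the grid loses at most $\theta\,\mathrm{OPT}$. Thus $H(x)\ge\alpha_d\mathrm{LP}-\theta\,\mathrm{OPT}$.

Form $R$ by including each node of element $i$ independently with probability $(1-\theta)x_i$. Lemma 2.2 gives $\mathbb Ef(R)\ge(1-\theta)H(x)$. Conditioned on any one node being included, Chebyshev's inequality bounds the probability of violating some budget by $2d\theta$.

Write $f(R)$ as the sum of its marginal gains in a fixed order. Conditioned on $v\in R$, the gain of $v$ and the indicator of feasibility are both decreasing functions of the other choices. By Harris's inequality they are positively correlated. Hence
$$\mathbb E[f(R)\mathbf 1_{R\text{ feasible}}]\ge(1-2d\theta)\,\mathbb Ef(R).$$
Take $Z\cup R$ if it is feasible, and $Z$ otherwise. Since $\mathrm{LP}\ge(1-\theta)\mathrm{OPT}-\Gamma(Z)$, the expected value is at least $(\alpha_d-O(d\theta))\mathrm{OPT}$. ∎

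**Proof of Theorem 4.5.** **The lower bound.** Take an instance $h_1,\dots,h_k$ on $[r]$ whose optimal welfare $I$ and LP value $I^*$ have ratio close to $\omega_k$. Write the distribution of advertiser $l$ as uniform on $A_{l,1},\dots,A_{l,m}$. Each item lies in at most $m$ of these $km$ sets.

Split each type $V_i$ uniformly at random into $m$ numbered blocks of size $N$. By a fixed rule, assign distinct blocks to the pairs $(l,j)$ with $i\in A_{l,j}$. For each $l$, extend this assignment to a fixed bijection from colors to blocks. Each resulting coloring $\chi_l$ is uniformly distributed.

Apply Lemma 4.2 to each $h_l$, and give advertiser $l$ the function for $\chi_l$. The assigned blocks form a disjoint allocation of welfare at least $I^*-k\epsilon$.

Under the uncolored functions, any allocation $(S_l)$ has welfare at most
$$\sum_lH_l(\bar x(S_l))+k\epsilon\le I+k\epsilon.$$
Indeed, the sum is the expected welfare when each item $i$ goes independently to advertiser $l$ with probability $\bar x_i(S_l)$. The simulation in the proof of Theorem 4.1 now applies, since its union bound does not need the colorings to be independent.

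**The algorithm.** Solve the configuration LP with polynomially many demand queries [3]. Fix a small $\theta>0$, and independently sample $t=\lceil4/\theta^3\rceil$ sets for each advertiser. Delete every node that occurs in more than $(1+\theta)t$ samples.

Conditioned on one sampled set, each of its nodes is deleted with probability at most $t/(\theta t-1)^2\le\theta$, by Chebyshev's inequality. By submodularity, the surviving subset is worth at least the sum of its nodes' marginal gains in a fixed ordering of the original set. It therefore retains a $1-\theta$ fraction of the value in expectation.

Giving each surviving set weight $1/((1+\theta)t)$ yields a feasible LP solution, with expected value at least $1-2\theta$ times the original. Glue nodes that belong to exactly the same surviving sets. This solution remains feasible in the glued instance, which is monotone submodular and has at most $2^{kt}$ items. Solve that instance by enumeration. By the definition of $\omega_k$, the expected ratio is at least $(1-2\theta)\omega_k$. ∎

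## 5 Additional Related Works

The closest work is [2], which supplies the rounding behind LAMP and the integrality gaps $8/9$ and $1/2$. It proves a matching demand-query lower bound for the larger class of fractionally subadditive functions. It also raises the matroid and multiple-budget questions addressed in Section 4.2.

Vondrák [17] converts symmetry gaps into lower bounds for value queries, and Steps 1–3 of Lemma 4.2 adapt his construction. Value-query bounds do not carry over to demand queries in general, as the ratio $8/9>1-1/e$ shows. The new ingredients here are the hidden copies of the market, the fee, and the price comparison (11). Demand-query lower bounds for submodular functions also arise in contract design [8].

For constraint satisfaction, Raghavendra [14] converts semidefinite integrality gaps into Unique Games hardness. Raghavendra and Steurer [15] attain those gaps by merging variables and solving a small instance. Theorems 4.4 and 4.5 follow the same pattern, but their lower bounds need no complexity assumption.

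## 6 Conclusion

We determined how much profit a budget forces an algorithm to lose when it has an exact unconstrained solver for a black-box monotone submodular function. The loss is $\ell$: LAMP attains it, and subexponentially many queries cannot improve it. The same construction gives the optimal demand-query ratios for several other submodular problems. We have not computed $\alpha_d$ for $d\ge2$ or $\omega_k$ for $k\ge2$. It also remains open whether IC influence functions allow a better guarantee when both oracles are exact.
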